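# On the Size of the Duality Gap at the Dual Maxima of the CDT Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Yuan showed that, when the CDT subproblem has a duality gap, its dual maximizer is a jump of a family of trust region subproblems. We show that the jump also measures the gap. For a strictly feasible problem we give closed-form upper and lower bounds whose ratio is at most $34/(1-|\theta|)$, where $\theta\in(-1,1)$ describes the asymmetry of the jump. The ratio does not otherwise depend on the data or the dimension, and its order is sharp for these bounds. A feasible point satisfying the upper bound is found in an explicit plane through the jump, whereas all feasible points on the line of the jump can be arbitrarily poor. We also prove a jump theorem and a sharp eigenvalue bound on the gap for strictly feasible problems with a ball and any number of further quadratic constraints.

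*Key words:* CDT subproblem, Dual maximizer, Duality gap, Approximation.

## 1. Introduction

We study the subproblem of Celis, Dennis and Tapia (1985),

$$\min_{d\in\mathcal R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td \tag{1.1}$$

subject to

$$q_1(d)=\|d\|^2-\Delta^2\le0, \tag{1.2}$$

$$q_2(d)=\|A^Td+c\|^2-\xi^2\le0, \tag{1.3}$$

where $B$ is symmetric and may be indefinite. We assume throughout that some point satisfies both constraints strictly. For $\lambda,\mu\ge0$ put

$$L(d;\lambda,\mu)=\Phi(d)+\tfrac\lambda2q_1(d)+\tfrac\mu2q_2(d),\qquad H(\lambda,\mu)=B+\lambda I+\mu AA^T,$$

and let $\Psi(\lambda,\mu)=\inf_dL(d;\lambda,\mu)$ be the dual function. Its maximum $\psi$ is attained. If $v$ is the optimal value of (1.1)–(1.3), the duality gap is $G=v-\psi\ge0$. We write $\rho_1\le\rho_2\le\cdots$ for the eigenvalues of a symmetric matrix, and call the dimension of its null space its defect.

Chen and Yuan (2001) considered the problems $P_w$ of minimizing $\Phi$ subject to $wq_1+(1-w)q_2\le0$. Their main result, Theorem 5.1, identifies the dual maximizer $(\lambda,\mu)$ with a *jump* when $G>0$. The Hessian has defect one, and $P_w$ with $w=\lambda/(\lambda+\mu)$ has exactly two solutions, each violating one of the constraints. They left open whether a feasible point on the line through these solutions approximates the optimum well.

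Ai and Zhang (2009) gave a necessary and sufficient test for $G>0$. It was extended by Cheng and Martins (2021) to two general constraints, and by Ai, Liang and Yuan (2023) to three real or four complex homogeneous constraints. These tests decide whether there is a gap but do not give its size.

Several other lines of work bear on the size. Yuan, Wang, Ai and Shuai (2017) and Consolini and Locatelli (2023) narrow the gap by adding constraints. Tseng (2003) and Ye and Zhang (2003) prove approximation ratios relative to the objective value at an interior reference point. For other quadratic programs, Sun, Liu, Li and Gao (2012) and Zheng, Sun, Li and Xu (2012) bound the gap from below by the distance from the Lagrangian minimizers to a suitable set. The value $v$ can be computed by the algorithms of Bienstock (2016) and Sakaue, Nakatsukasa, Takeda and Iwata (2016). We know of no earlier closed formula that bounds $G$ from both sides within a factor independent of dimension and conditioning.

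Theorem 4.1 gives such a formula. It needs only linear systems and extreme eigenvalues at the dual maximizer. Its two bounds differ by a factor of at most $9$ in one regime and at most $34/(1-|\theta|)$ in the other. The second factor is large when the jump is very asymmetric, and we show that this reflects an instability of the gap itself. Theorem 6.1 then removes the restriction to two constraints from the jump theorem.

Section 2 recalls the structure of the dual maxima, and Section 3 puts the problem in a normal form at the jump. Section 4 proves the estimate. Section 5 answers the question of Chen and Yuan and discusses sharpness. The last section treats any number of constraints.

## 2. Properties of the Dual Maxima

We use the theorem of Gay (1981) and Sorensen (1982). A feasible point minimizes a quadratic $f$ over $\|d\|\le\Delta$ if and only if, for some $\lambda\ge0$ with $\lambda(\|d\|-\Delta)=0$, it minimizes $f+\frac\lambda2\|d\|^2$ over the whole space. Subtracting a large multiple of $\|d\|^2$ from $f$ gives the same statement for the sphere $\|d\|=\Delta$, with $\lambda$ of either sign.

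Fix a dual maximizer $(\lambda,\mu)$. Write $H=H(\lambda,\mu)$, and let $\mathcal L$ be the affine space of minimizers of $L(\cdot\,;\lambda,\mu)$. The following lemma is a form of the results of Chen and Yuan and of Ai and Zhang. We prove it to keep the paper self-contained.

**Lemma 2.1.** *We have $G>0$ if and only if the following holds.*

(J) *Both multipliers are positive, $H$ has defect one, and the line $\mathcal L$ meets the sphere $\|d\|=\Delta$ in two points at which $q_2$ has strictly opposite signs.*

*Proof.* We have

$$\Phi(d)-\psi=[L(d;\lambda,\mu)-\psi]-\tfrac\lambda2q_1(d)-\tfrac\mu2q_2(d). \tag{2.1}$$

Hence $G=0$ exactly when $\mathcal L$ contains a feasible point with $\lambda q_1=\mu q_2=0$. Under (J) there is no such point.

Suppose conversely that $G>0$. The semidefinite relaxation of (1.1)–(1.3) has a compact feasible set and satisfies Slater's condition, so its minimum is attained and equals $\psi$. Regard a solution as the first and second moments of a random vector. Then $E\Phi=\psi$ and $Eq_i\le0$. By (2.1), the vector lies in $\mathcal L$ almost surely, and $\lambda Eq_1=\mu Eq_2=0$.

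Let $S=\{d\in\mathcal L: q_1(d)=Eq_1\}$. If $S$ is a single point, the random vector equals it almost surely, and $G=0$. So $S$ is a sphere in $\mathcal L$. For some real $\nu$, a minimizer of $q_2$ on $S$ minimizes $q_2+\nu q_1$ on $\mathcal L$. Taking expectations, and arguing in the same way for $-q_2$, we obtain

$$\min_Sq_2\le Eq_2\le\max_Sq_2 .$$

A point of $S$ with $q_2=Eq_2$ would give $G=0$. Thus $S$ is disconnected, so it consists of two points and $\mathcal L$ is a line. Both inequalities are strict.

If $\mu=0$, the point of $S$ with the smaller value of $q_2$ gives $G=0$. If $\lambda=0$, so does a point between the two at which $q_2=Eq_2$. Therefore $\lambda,\mu>0$ and $Eq_1=Eq_2=0$, which proves (J). $\square$

In the examples we verify dual optimality by averaging. If some distribution on the minimizers of $L(\cdot\,;\lambda,\mu)$ has $Eq_1=Eq_2=0$, then $\Psi\le E\Phi=\Psi(\lambda,\mu)$ everywhere.

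## 3. A Normal Form at the Jump

Assume (J). Let $z$ be a unit null vector of $H$, and put

$$\kappa=\|A^Tz\|^2,\qquad \eta=q_2-\kappa q_1,\qquad N=AA^T-\kappa I .$$

Here $\kappa>0$, since otherwise $q_2$ would be constant on $\mathcal L$. The function $\eta$ is affine on $\mathcal L$. By (J) it has a single zero $\bar d$ there, and $q_1(\bar d)<0$, $q_2(\bar d)<0$.

Fix any $w\in[0,1]$, and put

$$\chi=wq_1+(1-w)q_2,\qquad M=wI+(1-w)AA^T .$$

On $\mathcal L$ the function $\chi$ is strictly convex, and it is negative at $\bar d$. So it vanishes at two points $d_0\pm h$, and

$$\bar d=d_0+\theta h,\qquad -1<\theta<1. \tag{3.1}$$

For $w=\lambda/(\lambda+\mu)$, identity (2.1) shows that $d_0\pm h$ are the two solutions of $P_w$, that is, the ends of the jump. The weights $(1\pm\theta)/2$ on these points give the solution of the semidefinite relaxation. All our estimates hold for every $w$, so one may choose the $w$ that makes $|\theta|$ smallest.

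Introduce the space

$$V=\{x=(y,u_1,u_2)\in\mathcal R^{n+2}: h^TMy=0\},\qquad |x|^2=y^THy+\lambda u_1^2+\mu u_2^2 .$$

Since $h^TMh>0$ and $h$ spans the null space of $H$, $|\cdot|$ is a Euclidean norm on $V$. Let $\gamma=h^TMh=-\chi(d_0)$ and $\sigma=\nabla\eta(d_0)^Th\ne0$. Define three linear forms on $V$,

$$a(x)=\frac{2h^TNy}{\sigma},\qquad b(x)=\frac{\nabla\chi(d_0)^Ty}{2\gamma},\qquad \ell(x)=\frac{\nabla\eta(d_0)^Ty}{\sigma},$$

and two quadratic forms,

$$X(x)=\frac{y^TMy+wu_1^2+(1-w)u_2^2}{\gamma}\ge0,\qquad Y(x)=\frac{y^TNy+u_2^2-\kappa u_1^2}{\sigma}.$$

Call $x\in V$ *solvable* if some real $s$ satisfies

$$s^2=1-2b(x)-X(x),\qquad s\,(1+a(x))=\theta-\ell(x)-Y(x). \tag{3.2}$$

**Lemma 3.1.** *If $(s,x)$ satisfies (3.2), then $d=d_0+sh+y$ is feasible and $\Phi(d)=\psi+\frac12|x|^2$. Every feasible point arises in this way. In particular,*

$$2G=\min\{|x|^2: x\text{ is solvable}\}. \tag{3.3}$$

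*Proof.* Every $d$ has a unique expression $d_0+sh+y$ with $h^TMy=0$. It is feasible if and only if $q_i(d)+u_i^2=0$, $i=1,2$, for some $u_1,u_2$. As $w+(1-w)\kappa>0$, these equations are equivalent to

$$\chi(d)+wu_1^2+(1-w)u_2^2=0,\qquad \eta(d)+u_2^2-\kappa u_1^2=0 .$$

Expand them at $d_0$, using $\nabla\chi(d_0)^Th=0$, $h^TNh=0$ and $\eta(d_0)=-\theta\sigma$. Division by $\gamma$ and $\sigma$ gives (3.2). The value of $\Phi$ follows from (2.1), because $L(d;\lambda,\mu)-\psi=\frac12y^THy$. $\square$

## 4. Size of the Duality Gap

For a linear or quadratic form on $V$, let $\|\cdot\|$ denote its largest absolute value on $|x|=1$. For a linear form this is obtained from one linear system, and for a quadratic form from the extreme eigenvalues of a definite pencil. Put

$$\nu_\pm=a-b\pm\ell,\qquad \omega=\max\{\|a\|,\ 2\|b\|,\ \|X\|^{1/2},\ \|Y\|^{1/2}\}>0,$$

$$\Gamma_1=\min_\pm\frac{(1\mp\theta)^2}{\|\nu_\pm\|^2},\qquad \Gamma_2=\frac{1-|\theta|}{6\omega^2}. \tag{4.1}$$

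A quotient with zero denominator is read as $+\infty$. The number $\Gamma_1$ is the least value of $|x|^2$ over the Newton steps for (3.2) from $(s,x)=(\pm1,0)$. The number $\omega$ measures the nonlinearity of (3.2).

Our main result is the following.

**Theorem 4.1.** *Suppose that (1.1)–(1.3) is strictly feasible and $G>0$, and let $w\in[0,1]$.*

(i) *If $\Gamma_1\le\Gamma_2$, then*

$$\tfrac29\,\Gamma_1\le G\le2\,\Gamma_1 .$$

(ii) *If $\Gamma_1>\Gamma_2$, then*

$$\frac{1-|\theta|}{27\,\omega^2}\le G\le\frac5{4\,\omega^2}.$$

*The bound $G\le5/(4\omega^2)$ holds in both cases.*

Case (i) is a local estimate in the spirit of the Newton–Kantorovich theorem. The upper bound in (ii) is global: a large nonlinear coefficient, whatever its sign, forces a feasible point of low objective value. We prove two lemmas first.

Where $P(x):=1-2b(x)-X(x)\ge0$, define

$$f_\pm(x)=(1+a(x))\sqrt{P(x)}\pm(\ell(x)+Y(x)-\theta).$$

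Then $f_\pm(0)=1\mp\theta>0$. A point $x$ is solvable exactly when $P(x)\ge0$ and $f_+(x)f_-(x)=0$.

**Lemma 4.1.** *Suppose that $tx$ is not solvable for any $t\in[-1,1]$. Then*

$$|a(x)|<1,\qquad 2|b(x)|+X(x)<1,\qquad |Y(x)|<\tfrac52, \tag{4.2}$$

*and, for both signs,*

$$0<(1\mp\theta)+\nu_\pm(x)\pm Y(x)-a(x)b(x). \tag{4.3}$$

*Proof.* Consider the largest open interval around $t=0$ on which $P$, $f_+$ and $f_-$ are positive at $tx$. At a finite end of this interval all three are nonnegative and one vanishes. Since

$$f_++f_-=2(1+a)\sqrt P, \tag{4.4}$$

the vanishing of $P$ implies that of both $f_\pm$. So every finite end gives a solvable point, and the interval contains $[-1,1]$.

By (4.4), $1+a(tx)>0$ on $[-1,1]$. Together with $P(\pm x)>0$, this gives the first two inequalities of (4.2). As $X\ge0$, we also have $\sqrt{P(tx)}\le1-tb(x)$. Hence, for $|t|\le1$,

$$0<f_\pm(tx)\le(1\mp\theta)+t\,\nu_\pm(x)+t^2\big(\pm Y(x)-a(x)b(x)\big).$$

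The choice $t=1$ gives (4.3). Averaging over $t=1$ and $t=-1$ gives $\mp Y(x)<(1\mp\theta)+|a(x)b(x)|<\frac52$. $\square$

**Lemma 4.2.** *If $x$ is solvable, then for one of the two signs*

$$1\mp\theta\le\|\nu_\pm\|\,|x|+\tfrac92\,\omega^2|x|^2. \tag{4.5}$$

*Proof.* Let $s$ satisfy (3.2). Choose the sign so that $\pm s\ge0$, and put $\delta=1-|s|\le1$. We omit the argument $x$. The first equation of (3.2) reads

$$\delta(2-\delta)=2b+X. \tag{4.6}$$

If $\delta\ge0$, multiplication by $\delta$ gives $\delta^2\le2|b|\delta+X$. If $\delta<0$, then (4.6) gives $|\delta|\le|b|$. In either case

$$\delta^2\le\omega|x|\,|\delta|+\omega^2|x|^2,$$

and so $|\delta|\le\frac{13}8\omega|x|$.

The second equation of (3.2) is $(1-\delta)(1+a)\pm(\ell+Y-\theta)=0$. Substituting $\delta=b+\frac12X+\frac12\delta^2$ from (4.6), we get

$$1\mp\theta=-\nu_\pm+\tfrac12X+\tfrac12\delta^2+a\delta\mp Y .$$

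The last four terms add up to at most $\big(\frac12+\frac{169}{128}+\frac{13}8+1\big)\omega^2|x|^2\le\frac92\omega^2|x|^2$. $\square$

*Proof of Theorem 4.1.* Let $\Gamma=\min\{\Gamma_1,\Gamma_2\}$. Let $x$ attain the minimum in (3.3), and put $r=|x|/\sqrt\Gamma$. Dividing (4.5) by $1\mp\theta\ge1-|\theta|$ gives $1\le r+\frac34r^2$. Thus $r\ge\frac23$, and $G=\frac12r^2\Gamma\ge\frac29\Gamma$. This is the lower bound in both cases.

Suppose that $\Gamma_1\le\Gamma_2$, and take the sign that attains $\Gamma_1$. Let $x^\circ$ be the shortest vector with $\nu_\pm(x^\circ)=-2(1\mp\theta)$, so that $|x^\circ|^2=4\Gamma_1$. At $x^\circ$, the right side of (4.3) is at most

$$-(1\mp\theta)+\tfrac32\omega^2|x^\circ|^2\le-(1\mp\theta)+6\omega^2\Gamma_2\le0 .$$

By Lemma 4.1, some $tx^\circ$ with $|t|\le1$ is solvable. Hence $G\le\frac12|x^\circ|^2=2\Gamma_1$.

For the remaining bound, take a direction that attains the largest of the four norms defining $\omega$. Let $x^\circ$ have this direction and $|x^\circ|^2=5/(2\omega^2)$. Then $x^\circ$ violates (4.2). Again some $tx^\circ$ with $|t|\le1$ is solvable, and $G\le5/(4\omega^2)$. $\square$

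Only the convexity of $\chi$ was used in Lemmas 3.1, 4.1 and 4.2, and Lemma 2.1 does not use the convexity of $q_2$. With $w=1$, Theorem 4.1 therefore also holds for the extended problem of Ai and Zhang, in which $q_2$ is any quadratic function. One replaces $AA^T$ by $\frac12\nabla^2q_2$ and $\kappa$ by $\frac12z^T\nabla^2q_2\,z$.

Theorem 6.1 of Chen and Yuan says that the gap vanishes if a multiplier is zero or $H$ has defect at least two. Lemma 4.1 gives a quantitative version for (1.1)–(1.3).

**Corollary 4.1.** *If $n\ge2$, every dual maximizer satisfies*

$$G\le\tfrac12\min\{\lambda\Delta^2,\ \mu\xi^2,\ \rho_2(H)\Delta^2\}.$$

*Proof.* Assume $G>0$. By (4.2) and (3.3), $G\le\frac12|x|^2$ whenever $X(x)\ge1$. For $w=1$ we have $\gamma\le\Delta^2$. Take $x=(0,\Delta,0)$, or take $x=(y,0,0)$ with $y$ an eigenvector of length $\Delta$ for $\rho_2(H)$. For $w=0$ we have $\gamma\le\xi^2$, and we take $x=(0,0,\xi)$. $\square$

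## 5. Approximate Solutions and Sharpness

We turn to the question of Chen and Yuan. The line of the jump need not contain a good feasible point.

**Example 5.1.** Let $0<\tau,\delta<1$ and $\Delta=\xi=1$. Write $d=(d_1,d_2)$ and take

$$q_2=(d_1-2\tau)^2+d_2^2-1,\qquad \Phi=-(d_1-\tau)^2-(1-\delta)d_2^2 .$$

The constant term of $\Phi$ is immaterial. We have $L(d;1,1)=\delta d_2^2-(1-\tau^2)$. Averaging over $(\tau\pm\sqrt{1-\tau^2},0)$ shows that $\psi=-(1-\tau^2)$. Condition (J) holds, $\mathcal L$ is the first axis, and $\theta=0$ for $w=\frac12$.

Every feasible point of $\mathcal L$ has $\Phi\ge-(1-\tau)^2$. The feasible point $(\tau,\sqrt{1-\tau^2})$ has $\Phi=-(1-\delta)(1-\tau^2)$. Therefore all feasible points of $\mathcal L$ satisfy

$$\frac{\Phi(d)-\psi}{G}\ge\frac{2\tau}{\delta(1+\tau)},$$

which is unbounded as $\delta\to0$.

The maximum of $\Phi$ on the feasible region is $0$. For $\delta=\frac12$, the feasible points of $\mathcal L$ achieve at most the fraction $2(1-\tau)/(1+\tau)$ of the decrease from this maximum to the minimum. This fraction tends to zero as $\tau\to1$.

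One additional direction repairs the approximation.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, let $x^\circ=(y^\circ,u_1^\circ,u_2^\circ)$ be the vector constructed in its proof for the case that applies. Let $\hat t$ be a real root of least modulus of the polynomial*

$$(1+a(tx^\circ))^2P(tx^\circ)-\big(\theta-\ell(tx^\circ)-Y(tx^\circ)\big)^2,$$

*which has degree at most four. Then (3.2) has a solution $\hat s$ at $x=\hat tx^\circ$. The point $\hat d=d_0+\hat sh+\hat ty^\circ$ is feasible, and*

$$\Phi(\hat d)-\psi\le9\,G\ \text{ in case (i)},\qquad \Phi(\hat d)-\psi\le\frac{34}{1-|\theta|}\,G\ \text{ in case (ii)}.$$

*Proof.* The polynomial equals $f_+f_-$ wherever $P\ge0$. It is positive on the interval used in the proof of Lemma 4.1, and it vanishes at the finite ends of that interval. So $\hat t$ is an end nearest to $0$, and $\hat tx^\circ$ is solvable. The proof of Theorem 4.1 shows that $|\hat t|\le1$. By Lemma 3.1, $\hat d$ is feasible and $\Phi(\hat d)-\psi\le\frac12|x^\circ|^2$, which is the upper bound of Theorem 4.1. Divide by the corresponding lower bound. $\square$

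The factor $1/(1-|\theta|)$ in Theorem 4.1 cannot be removed.

**Example 5.2.** Fix $0<\tau\le\frac14$, and let $K\ge2$ and $0<\theta<1$. Take

$$A=\mathrm{diag}(1,K),\quad c=(\tfrac12,-\tau)^T,\quad \Delta=1,\quad \xi^2=\|c\|^2+1+\theta,$$

$$B=\mathrm{diag}(0,K^2)-K(I+AA^T),\qquad g=-KAc .$$

Write $d=(s,t/K)$. Then $L(d;K,K)=\frac12t^2+\text{const}$. The weights $(1\pm\theta)/2$ on $(\pm1,0)$ show that $(K,K)$ is a dual maximizer, and (J) holds. For $w=1$ the normal form has parameter $\theta$, norm $|x|^2=t^2+K(u_1^2+u_2^2)$, and

$$a=b=0,\quad \ell=-2\tau t,\quad X=K^{-2}t^2+u_1^2,\quad Y=(1-K^{-2})t^2+u_2^2-u_1^2 .$$

As $K\to\infty$, we have $\omega\to1$ and, uniformly on $|x|\le1$,

$$P\to1,\qquad f_+\to1-\theta-\tau^2+(t-\tau)^2,\qquad f_-\to1+\theta+2\tau t-t^2 .$$

Choose $\delta>0$ small and then $K$ large.

- For $\theta=1-\tau^2+\delta$, the function $f_+$ is negative at $t=\tau$, $u=0$. Hence $G\le\tau^2/2\le(1-|\theta|)/\omega^2$.
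- For $\theta=1-\tau^2-\delta$, both $f_\pm$ are positive on $|x|\le1$. Hence $G\ge\frac12\ge1/(3\omega^2)$.

In both problems $\Gamma_1$ is close to $\tau^2/4$ and $\Gamma_2$ is close to $\tau^2/6$, so case (ii) applies. Thus each bound in (ii) is attained up to an absolute constant, with $|\theta|$ as close to $1$ as we wish.

Moreover, the two normal forms have bounded coefficients and differ only by $2\delta$ in $\theta$. Their gaps differ by a factor of at least $\tau^{-2}$, which is asymptotic to $1/(1-|\theta|)$ as $\delta\to0$. So no upper and lower bounds that are uniformly continuous in these coefficients on bounded sets can have a ratio of smaller order.

## 6. Dual Maxima with More Constraints

Let $k\ge1$, and let $p=(p_1,\dots,p_k)^T$ consist of arbitrary quadratic functions. Consider

$$\min\{\Phi(d):\ \|d\|\le\Delta,\ p(d)\le0\}, \tag{6.1}$$

and assume that it is strictly feasible. For $\mu\in\mathcal R^k_+$, let $L_\mu=\Phi+\mu^Tp$, with Hessian $B(\mu)$. Let $D(\mu)$ be the minimum of $L_\mu$ over the ball, and let $S(\mu)$ be the set of minimizers.

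By the theorem quoted in Section 2, $D(\mu)$ is the full dual function maximized over the multiplier of the ball. So $\psi=\max D$, and $G=v-\psi$ as before. The function $D$ is continuous and concave, and strict feasibility makes its upper level sets compact. The map $S$ is upper semicontinuous.

The same theorem shows that $S(\mu)$ is either convex or a round sphere of dimension $j-1\ge0$. In the second case $j$ is the multiplicity of the least eigenvalue of $B(\mu)$, which is the defect of the Hessian of the full Lagrangian. We then call $\mu$ a *jump of order $j$*.

**Theorem 6.1.** *Suppose that (6.1) is strictly feasible and $G>0$, and let $\mu^*$ maximize $D$.*

(i) *Either $\mu^*$ is a jump of order at most $k$, or for every sufficiently small $r>0$ there is a jump $\mu$ of order at most $k-1$ with $\|\mu-\mu^*\|=r$.*

(ii) *If $n>k$, there is $\mu\ge0$ with $D(\mu)\ge\psi-G$ and*

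$$G\le\tfrac12\Delta^2\big[\rho_{k+1}(B(\mu))-\rho_1(B(\mu))\big]. \tag{6.2}$$

For $k=1$ the second alternative in (i) is impossible. We recover the defect-one Hessian and the two solutions in the theorem of Chen and Yuan.

Part (ii) shows that the gap is small whenever the $k+1$ least eigenvalues stay close together. It is a stable form of the multiplicity conditions for zero gap in Beck (2007), Jeyakumar and Li (2014), and Wang and Kılınç-Karzan (2022), which assume Kronecker structure or linear constraints. Topological arguments of a related kind were used for convexity of quadratic images by Gutkin, Jonckheere and Karow (2004) and Dymarsky (2014).

We need a classical approximation argument; see Górniewicz (2006) for the general theory.

**Lemma 6.1.** *Let $K\subset\mathcal R^k$ be compact and triangulable, of dimension at most $j$. Let $S$ be an upper semicontinuous map on $K$ whose values are nonempty compact convex sets or round spheres of dimension at least $j$ in $\mathcal R^n$. For every $\delta>0$ there is a continuous $\varphi:K\to\mathcal R^n$ whose graph lies within distance $\delta$ of the graph of $S$.*

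*Proof.* Use the maximum metric on the product. We show by induction on $i\le j$ that, for every $\delta$, such a map exists on the $i$-skeleton of every sufficiently fine triangulation. This is clear for $i=0$.

For each $\mu$, choose $\delta_\mu\le\delta$ so that the open $\delta_\mu$-neighborhood $N_\mu$ of $S(\mu)$ is convex or deformation retracts onto $S(\mu)$. Then $N_\mu$ is $(j-1)$-connected. Choose a relatively open neighborhood $U_\mu$ of $\mu$, of diameter less than $\delta$, on which the values of $S$ lie within $\delta_\mu/2$ of $S(\mu)$.

Take a finite subcover. Choose $\delta'$ below all its numbers $\delta_\mu/2$, and so small that $3\delta'$ is a Lebesgue number. Apply the induction hypothesis with $\delta'$ to a triangulation of mesh less than $\delta'$.

The $\delta'$-neighborhood of each $(i+1)$-simplex lies in some $U_\mu$, so $\varphi$ maps the boundary of that simplex into $N_\mu$. As $i\le j-1$, it extends over the simplex with values in $N_\mu$. The extension has the required accuracy. $\square$

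We also use Brouwer's theorem in the following form. If $K$ is compact and convex and $F:K\to\mathcal R^k$ is continuous, then some $\mu\in K$ satisfies

$$F(\mu)^T(\mu'-\mu)\le0\quad\text{for all }\mu'\in K. \tag{6.3}$$

Indeed, take a fixed point of the projection of $\mu+F(\mu)$ onto $K$. If $K$ coincides with $\mathcal R^k_+$ near $\mu$, then (6.3) gives $F(\mu)\le0$ and $\mu^TF(\mu)=0$.

*Proof of Theorem 6.1.* (i) Suppose that both alternatives fail, and put $T(\mu,d)=p(d)+\mu^*-\mu$. Let $N$ be the open $\delta$-neighborhood of $S(\mu^*)$. For small $\delta$ it is $(k-1)$-connected.

For small $\delta$, moreover, no $d\in N$ and $\mu\ge0$ with $\|\mu-\mu^*\|\le\delta$ satisfy

$$T(\mu,d)\le0,\qquad \mu^TT(\mu,d)=0. \tag{6.4}$$

Otherwise a limit as $\delta\to0$ would be a feasible $d\in S(\mu^*)$ with $(\mu^*)^Tp(d)=0$, and this would give $G=0$. Fix such a $\delta$.

Put

$$K=\{\mu\ge0:\|\mu-\mu^*\|\le r\},\qquad \Sigma=\{\mu\ge0:\|\mu-\mu^*\|=r\}.$$

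Choose $r\le\delta$ so that $\Sigma$ contains no jump of order at most $k-1$, and so that $S(\mu)$ lies within $\delta/2$ of $S(\mu^*)$ for $\mu\in K$. For $\mu\in\Sigma$ and $d\in S(\mu)$,

$$p(d)^T(\mu^*-\mu)=L_{\mu^*}(d)-D(\mu)\ge0,$$

and so $T(\mu,d)^T(\mu^*-\mu)\ge r^2$. Lemma 6.1 with $j=k-1$ now gives a continuous $\varphi:\Sigma\to N$ such that

$$T(\mu,\varphi(\mu))^T(\mu^*-\mu)>0\quad\text{on }\Sigma. \tag{6.5}$$

The semialgebraic pair $(K,\Sigma)$ is triangulable, $K$ has dimension $k$, and $N$ is $(k-1)$-connected. Hence $\varphi$ extends to a continuous map $K\to N$. Apply (6.3) to $F(\mu)=T(\mu,\varphi(\mu))$. By (6.5), the resulting point is not in $\Sigma$. It therefore satisfies (6.4) with $d=\varphi(\mu)$, a contradiction.

(ii) Let $K=\{\mu\ge0:D(\mu)\ge\psi-G\}$, a compact convex set. Suppose that the right side of (6.2) is less than $G$ throughout $K$.

Obtain $\tilde B(\mu)$ from $B(\mu)$ by raising its $k$ least eigenvalues to $\rho_{k+1}(B(\mu))$. This is the matrix function $t\mapsto\max\{t,\rho_{k+1}(B(\mu))\}$ applied to $B(\mu)$, so it is continuous in $\mu$. Put

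$$\tilde L_\mu(d)=L_\mu(d)+\tfrac12d^T(\tilde B(\mu)-B(\mu))d .$$

For $\mu\in K$ we have $L_\mu\le\tilde L_\mu<L_\mu+G$ on the ball.

The least eigenvalue of $\tilde B(\mu)$ has multiplicity at least $k+1$. So the set $\tilde S(\mu)$ of minimizers of $\tilde L_\mu$ on the ball is convex or a sphere of dimension at least $k$, and $\tilde S$ is upper semicontinuous. Apply Lemma 6.1 with $j=k$, use (6.3) with $F=p\circ\varphi$, and let $\delta\to0$ along a convergent subsequence. We obtain $\mu\in K$ and $d\in\tilde S(\mu)$ such that

$$p(d)^T(\mu'-\mu)\le0\quad\text{for all }\mu'\in K .$$

Taking $\mu'=\mu^*$ gives

$$\psi\le L_{\mu^*}(d)\le L_\mu(d)\le\tilde L_\mu(d)<D(\mu)+G .$$

Thus $D(\mu)>\psi-G$, and $K$ coincides with $\mathcal R_+^k$ near $\mu$. It follows that $d$ is feasible and $\mu^Tp(d)=0$. Then $\Phi(d)=L_\mu(d)<\psi+G=v$, which is impossible. $\square$

The order $k$ in (i), the index $k+1$ in (ii) and the constant in (6.2) are best possible for every $k$, even when all the constraints are balls.

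**Example 6.1.** Let $d=(x,y)\in\mathcal R^k\times\mathcal R$, $\Delta=1$ and $t=\frac12(1-\|d\|^2)$. With $e_i$ the coordinate vectors, take

$$p_i=x_i-t=\tfrac12(\|d+e_i\|^2-2),\qquad \Phi=\tfrac12y^2+t+\sum_{i=1}^k(t-p_i).$$

The origin is strictly feasible. At feasible points, $t-p_i\ge|x_i|\ge\frac12x_i^2$. Hence $\Phi\ge\frac12y^2+t+\frac12\|x\|^2=\frac12$, with equality at $(0,1)$.

Also $D(1,\dots,1)=0$, and averaging over $\pm e_1$ gives $D\le0$. So $G=\frac12$. Each $B(\mu)$ equals $\mathrm{diag}(0,\dots,0,1)$ plus a multiple of $I$. Thus every jump has order $k$, we always have $\rho_k=\rho_1$, and (6.2) holds with equality. For $k=1$ this is a CDT subproblem that attains the bound $\frac12\rho_2(H)\Delta^2$ of Corollary 4.1.

Finally, for $k\ge2$ it is necessary to look at points other than $\mu^*$.

**Example 6.2.** Let $n\ge3$, $\Delta=1$, and

$$p_1=d_1,\qquad p_2=d_1^2-\tfrac12,\qquad \Phi=1-\|d\|^2-p_1-p_2 .$$

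Averaging over $(\pm e_1+e_2)/\sqrt2$ shows that $\mu^*=(1,1)$ is a maximizer and $\psi=0$. On the feasible region, $\Phi$ is a sum of three nonnegative terms that cannot vanish together, so $G>0$. However, $B(\mu^*)=-2I$, and $\mu^*$ is a jump of order $n$. Thus the second alternative in (i) occurs, and (6.2) fails at $\mu^*$.
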